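# On the Fixed-Point Equation of the Optimal Linear Classifier under Adversarial Perturbations: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on adversarially perturbed data changes how much a classifier relies on a spurious feature. For Gaussian features, Wang, Pan and Wang showed that the optimal linear classifier is described by one coefficient, which solves a fixed-point equation involving the hyperbolic tangent. We give a short, self-contained proof of their theorem. Writing the subgroup as a random sign makes the gradient of the accuracy factor, and this one identity gives both the form of the classifier and the equation. It also identifies the coefficient as the correlation between the label and the spurious attribute on the decision boundary. Two examples account for a misprint in the original statement and for a degenerate case in which the equation is undefined.

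## 1 Introduction

A deployed classifier may meet inputs altered by an adversary, and it may meet a population unlike its training set. The usual defense against the first problem is to train on perturbed inputs [1, 2]. The second is most serious when the training labels are correlated with an irrelevant attribute, such as the background of an image [3]. Moayeri, Banihashem and Feizi [4] showed that the two problems interact, since adversarial training can push a model toward such attributes.

Wang, Pan and Wang [5] quantified this interaction in a Gaussian model. Their main result, Theorem 6, is a scalar equation for the most accurate linear classifier on perturbed data. Its proof has three stages. The first integrates the two class densities over half-spaces. The second differentiates the resulting accuracy and uses an eigenvector argument to find a two-parameter form for the maximizer. The third substitutes that form back into two Gaussian weights and simplifies their ratio until a hyperbolic tangent emerges.

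We observe that the hyperbolic tangent is already present in the gradient at every classifier, optimal or not. The second and third stages then become a single step, and the first becomes one line once each sample is multiplied by its label.

- We prove Theorem 6 of [5] together with the colinearity statement on which it rests. The proof covers all dimensions, covariances, budgets and perturbation directions, and uses no outside result beyond the Lagrange multiplier rule.
- We interpret the coefficient probabilistically and recover the group accuracies and the clean-data equation.
- We show that the symbol $\tau$ in the printed theorem must be read as $c$, and that the denominator of the equation can vanish.

## 2 Related Work

**Optimal linear rules for Gaussian data.** The study of the best linear rule, in problems whose Bayes rule is nonlinear, goes back at least to Anderson and Bahadur [6]. In minimum bit-error-rate equalization, first-order optimality is known to align the optimal filter with a Gaussian-weighted sum of the component means; see Yeh and Barry [7]. Wang and Wang [8] introduced the model used here and analyzed it on clean data. The perturbed version is due to [5], which contains the only earlier proof that we know. Like that proof, ours starts from first-order optimality.

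**The hyperbolic tangent in two-component mixtures.** The posterior mean of a random sign observed in Gaussian noise is a hyperbolic tangent. This standard fact gives the EM update for two Gaussians [9], and unequal weights add half the log-odds to its argument [10]. We borrow the factorization behind this fact and apply it to the gradient of the accuracy.

## 3 The Optimal Classifier under Adversarial Perturbation

### 3.1 Overview

We recall the two-attribute model of [5] and rewrite it in terms of two vectors and a random sign. We then state the theorem and its consequences. The proofs are in the appendix.

### 3.2 Data Modeling

The label $Y$ is uniform on $\{\pm1\}$. An independent sign $S$ records whether the spurious attribute agrees with the label, and $\mathbb P(S=1)=\zeta\in(0,1)$. The feature vector consists of an invariant block and a spurious block:
$$
z\mid Y,S\ \sim\ \mathcal N\big([Y\mu_1,\ YS\mu_2],\ \Sigma\big),\qquad \Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2).
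$$
Here $\mu_i\in\mathbb R^{d_i}$, each $\Sigma_i$ is positive definite, and $d=d_1+d_2$. The separability of feature $i$ is $m_i=\mu_i^T\Sigma_i^{-1}\mu_i$. We write $\Phi$ for the standard normal distribution function and set
$$
\beta=\frac{\log\zeta-\log(1-\zeta)}{2},\qquad\text{so that}\qquad \tanh\beta=2\zeta-1 .
$$

### 3.3 Adversarial Perturbation Generation

Given a budget $\epsilon\ge0$ and a direction $\Delta=[\delta_1,\delta_2]$, each training point becomes $\tilde z=z-\epsilon Y\Delta$. In [5], the direction comes from the optimal clean classifier $w^\#$. It is $w^\#/\|w^\#\|_2$ for the $\ell_2$ attack and $\operatorname{sign}(w^\#)$ for the $\ell_\infty$ attack. We allow any fixed $\Delta$ and keep the notation
$$
n_1=\mu_1^T\Sigma_1^{-1}\delta_1,\qquad n_2=\mu_2^T\Sigma_2^{-1}\delta_2,\qquad n_3=\Delta^T\Sigma^{-1}\Delta .
$$

Multiplying a perturbed point by its label gives
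$$
Y\tilde z=u+Sv+G,\qquad u=[\mu_1-\epsilon\delta_1,\ -\epsilon\delta_2],\qquad v=[0,\ \mu_2], \tag{1}
$$
where $G\sim\mathcal N(0,\Sigma)$ is independent of $S$.

### 3.4 Bayes-Optimal Linear Classifier on Perturbed Data

A vector $w\neq0$ defines the classifier $\operatorname{sign}(w^Tz)$, with training accuracy $\operatorname{Acc}(w)=\mathbb P(Yw^T\tilde z>0)$. Positive rescaling does not change the classifier, so we may assume $w^T\Sigma w=1$. For $c\in\mathbb R$, define
$$
w_c=\Sigma^{-1}(u+cv)=\big[\Sigma_1^{-1}(\mu_1-\epsilon\delta_1),\ \ \Sigma_2^{-1}(c\mu_2-\epsilon\delta_2)\big]
$$
and
$$
D(c)=m_1+c^2m_2-2\epsilon n_1-2c\epsilon n_2+\epsilon^2n_3 .
$$

**Theorem 1 (Colinearity and fixed-point equation) [5, Lemma 5 and Theorem 6].** *The training accuracy attains its maximum. Every maximizer $w^*$ has a coefficient $c\in(-1,1)$ such that $w_c=\lambda w^*$ for some $\lambda\in\mathbb R$. This coefficient satisfies*
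$$
c=\tanh\big(\beta-\phi(c)\big),\qquad
\phi(c)=\frac{(m_1-2\epsilon n_1-c\epsilon n_2+\epsilon^2n_3)(cm_2-\epsilon n_2)}{D(c)}, \tag{2}
$$
*whenever $\phi(c)$ is defined, that is, whenever $D(c)\ne0$. In that case $\lambda\neq0$.*

The statement printed in [5] has $\tau m_2$ and $\tau^2m_2$ where we have $cm_2$ and $c^2m_2$, with $\tau$ the clean-data coefficient. This is a misprint: the derivation in Appendix A.3 of [5] has $c$ in both places until the final expansion of $\phi$. The proviso $D(c)\neq0$ is implicit in [5], which divides by the same quantity. It holds automatically unless the attack cancels the invariant mean exactly, as the next result shows.

**Corollary 2 (Orientation and group accuracy).** *If $\mu_1\ne\epsilon\delta_1$, then $D(c)>0$ and $\lambda>0$. The accuracy of $w^*$ on the clean subgroup $S=s$ is then*
$$
\operatorname{Acc}_s(w^*)=\Phi\left(\frac{m_1-\epsilon n_1+s(cm_2-\epsilon n_2)}{\sqrt{D(c)}}\right). \tag{3}
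$$

This is Corollary 7 of [5] with its normalizing constants corrected. Taking $\epsilon=0$ gives the clean case.

**Corollary 3 (Clean data).** *If $\mu_1\neq0$, every optimal clean classifier is a positive multiple of $[\Sigma_1^{-1}\mu_1,\ \tau\Sigma_2^{-1}\mu_2]$ for some solution $\tau$ of*
$$
\tau=\tanh\left(\beta-\frac{\tau m_1m_2}{m_1+\tau^2m_2}\right). \tag{4}
$$
*If also $\mu_2\ne0$ and $\zeta>1/2$, then $0<\tau<2\zeta-1$.*

**Implication (Correlation on the decision boundary).** The proof of Theorem 1 shows that
$$
c=\mathbb E\big[S\mid (w^*)^T\tilde z=0\big].
$$
Over the whole training distribution, the correlation between the label and the spurious attribute is $\mathbb E[S]=2\zeta-1$. The optimal classifier weights $\mu_2$ by the same quantity, measured only among the points on its own decision boundary.

## 4 Examples

Both examples use $d_1=d_2=1$, $\Sigma=I$ and the $\ell_\infty$ attack with $\epsilon=1$. In each, Corollary 3 gives $\Delta=[1,1]$.

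**The misprint.** Take $\mu_1=3$, $\mu_2=2$ and $\zeta=3/4$. Then $\tanh\beta=1/2$ and
$$
\phi(c)=\frac{(5-2c)(4c-2)}{4+(2c-1)^2}.
$$
On $(-1,1)$ this has the sign of $c-1/2$. For $c\ne1/2$, the numbers $c$ and $\tanh(\beta-\phi(c))$ therefore lie on opposite sides of $1/2$. Hence the optimal coefficient is $c=1/2$.

At this coefficient, the printed version of $\phi$ equals $4(4\tau-2)/(3+4\tau^2)$, which is negative because $\tau<1/2$. The right side of the printed equation thus exceeds $1/2$, so $\tau$ cannot be read literally.

**A vanishing denominator.** Take $\mu_1=1$, $\mu_2=3/2$ and $\zeta=3/5$. A unit vector $[x,y]$ has accuracy
$$
\tfrac35\,\Phi(y/2)+\tfrac25\,\Phi(-5y/2).
$$
To three decimals, this is $0.417$ at $y=1$, $0.583$ at $y=-1$ and $0.603$ at $y=-0.6$. Every maximizer therefore has $x\neq0$, whereas the first coordinate of $w_c$ is zero. So $w_c=\lambda w^*$ forces $w_c=0$, and $\phi(c)$ becomes $0/0$. The proviso in Theorem 1 cannot be dropped.

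## 5 Discussion

The proof in [5] runs through 22 displayed computations in three appendix sections. The proof in Appendix A.1 below has five displays. The saving comes from cancelling the common factor of the two subgroup weights before solving for the classifier. At that point the weights depend on just two scalars, and the cancellation is the identity $s^2=1$. This removes the eigenvector argument, the auxiliary coefficients $c_1,c_2$, and the substitution of the maximizer into the two exponentials.

**Broader Impact.** The accuracy comparisons of [5] depend on the coefficient $c$. Equations (2) and (3) give the corrected formulas needed to compute them.

**Limitations.** Like Theorem 6 of [5], Theorem 1 concerns two attributes and a fixed perturbation. It gives a necessary condition, and we do not claim that (2) always has a unique root. When $\mu_1\neq\epsilon\delta_1$, the optimum is found by comparing the training accuracy of $w_c$ across the roots.

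## A Appendix

### A.1 Proof of Theorem 1

**Theorem 1 (Colinearity and fixed-point equation).** *A maximizer exists, and every maximizer $w^*$ satisfies $w_c=\lambda w^*$ for some $c\in(-1,1)$ and $\lambda\in\mathbb R$. If $D(c)\ne0$, then $\lambda\ne0$ and $c=\tanh(\beta-\phi(c))$.*

*Proof.* Write $a=u^Tw$ and $b=v^Tw$. On the ellipsoid $w^T\Sigma w=1$, the variable $w^TG$ is standard normal. By (1), the accuracy there equals
$$
F(w)=\mathbb E\,\Phi(a+Sb).
$$
The function $F$ is smooth on $\mathbb R^d$, and it attains a maximum on the ellipsoid by compactness.

For $s=\pm1$ we have $\mathbb P(S=s)=\sqrt{\zeta(1-\zeta)}\,e^{s\beta}$ and $(a+sb)^2=a^2+b^2+2sab$. Hence
$$
\mathbb P(S=s)\,\Phi'(a+sb)=Ke^{st},\qquad t=\beta-ab, \tag{5}
$$
where $K>0$ does not depend on $s$. It follows that
$$
\nabla F(w)=Ke^{t}(u+v)+Ke^{-t}(u-v)=2K\cosh(t)\,\big(u+\tanh(t)\,v\big). \tag{6}
$$

Now take $w=w^*$ and put $c=\tanh t$. By the Lagrange multiplier rule, (6) is a multiple of the nonzero normal vector $\Sigma w^*$. This says that $w_c=\lambda w^*$ for some $\lambda$.

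It remains to check that $ab=\phi(c)$. The definitions give $u^T\Sigma^{-1}u=m_1-2\epsilon n_1+\epsilon^2n_3$, $u^T\Sigma^{-1}v=-\epsilon n_2$ and $v^T\Sigma^{-1}v=m_2$. Therefore
$$
\lambda a=u^Tw_c=m_1-2\epsilon n_1-c\epsilon n_2+\epsilon^2n_3,\qquad
\lambda b=v^Tw_c=cm_2-\epsilon n_2,
$$
$$
\lambda^2=w_c^T\Sigma w_c=D(c).
$$
If $D(c)\neq0$, then $\lambda\ne0$ and $ab=(\lambda a)(\lambda b)/\lambda^2=\phi(c)$. Thus $c=\tanh(\beta-\phi(c))$. ∎

**Remark (Identification of the coefficient).** The coefficient in [5] is $c_2/c_1$. Up to a common factor, $c_1$ and $c_2$ are the sum and the difference of the two weights in (5). Their ratio is $\tanh t$, so it equals our $c$ in every case. Moreover, (5) is the joint density of $S$ and the margin $Yw^T\tilde z$ at $(s,0)$. The same ratio is therefore the conditional mean of $S$ given zero margin, as claimed in Section 3.4.

### A.2 Proof of Corollary 2

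**Corollary 2 (Orientation and group accuracy).** *If $\mu_1\ne\epsilon\delta_1$, then $D(c)>0$, $\lambda>0$, and (3) holds.*

*Proof.* Let $M=(\mu_1-\epsilon\delta_1)^T\Sigma_1^{-1}(\mu_1-\epsilon\delta_1)>0$. Then $D(c)=w_c^T\Sigma w_c\ge M$, so $\lambda\ne0$. Negating the first block of $w^*=w_c/\lambda$ preserves the normalization and $b$, and replaces $a$ by $a-2M/\lambda$. Since $F$ is strictly increasing in $a$, optimality forces $\lambda>0$.

Thus $w^*$ and $w_c$ define the same classifier. On the clean subgroup $S=s$, the margin $Yw_c^Tz$ is normal with mean $m_1-\epsilon n_1+s(cm_2-\epsilon n_2)$ and variance $D(c)$. This gives (3). ∎

### A.3 Proof of Corollary 3

**Corollary 3 (Clean data).** *If $\mu_1\neq0$, every optimal clean classifier is a positive multiple of $[\Sigma_1^{-1}\mu_1,\ \tau\Sigma_2^{-1}\mu_2]$ for some solution $\tau$ of (4). If also $\mu_2\ne0$ and $\zeta>1/2$, then $0<\tau<2\zeta-1$.*

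*Proof.* The first claim is Theorem 1 and Corollary 2 with $\epsilon=0$. For the second, $\tau\le0$ would make the right side of (4) at least $\tanh\beta>0$, a contradiction. So $\tau>0$, and (4) then gives $\tau<\tanh\beta=2\zeta-1$. ∎
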